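\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Server Memory Limits of Multi-Mode Predictive Coding\\ for Federated Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive coding lowers the uplink traffic of federated learning, and a choice among several prediction modes lowers it further. The usual decoder, however, stores the history of each of the $M$ workers. We determine how much of the benefit survives when server memory is limited, for one round of aggregation under squared error with independent and identically distributed workers. For any fixed code with finite history and message alphabets, we give a single-letter formula for the memory--distortion tradeoff as $M\to\infty$. For arbitrary codes, we show that $r$ uplink bits and $s$ memory bits per worker and coordinate never beat a single predictor whose residual is coded with $r+s$ bits, up to an overhead that vanishes with the dimension. When the update is a uniformly chosen one of $N$ independent standard Gaussian predictions plus Gaussian noise of variance $\sigma^2$, we find the exact rate--memory--distortion function in the limit of high dimension and many workers. At high rate and for $\sigma^2\le 1/N$, memory sublinear in $M$ raises the distortion from $\sigma^2 4^{-r}$ to $(N\sigma^2)^{1/N}4^{-r}$. When a uniform history is rescaled by independent uniform gains known to the server, the best distortion with sublinear memory has order $4^{-r}/r^2$.
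\end{abstract}

\section{Introduction}
In federated learning, $M$ workers repeatedly upload $d$-dimensional model updates, and a server averages them~\cite{mcmahan}. Since successive updates of a worker resemble each other, the worker can predict its update and upload only a quantized residual. Yue, Jin, Wong, and Dai~\cite{yue} added a device from video coding: each worker tries several prediction modes and signals the best one. Their Lemma~1 says that further modes lower the expected prediction error. In their convergence bound, compression enters through the product $qp$ of a quantization error ratio and a prediction error ratio.

This design has a storage cost. The server cannot tell which mode a worker will select next, so it mirrors every worker's history, which takes $O(Md)$ memory. The authors of~\cite{yue} suggest an $O(d)$ fallback in which all workers predict from the global model, and they note that the predictions become worse. Yet the server needs only the sum of the updates. With one linear predictor common to all workers, the sum of the histories is enough. It is natural to ask whether a better decoder, or a different code, can keep the gain of several modes with equally little memory.

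We answer this question for one round with independent and identically distributed (i.i.d.) workers and squared error. Our results are the following.
\begin{enumerate}
\item For every fixed code with finite history and message alphabets, we find the exact tradeoff between server memory and aggregation error as $M\to\infty$ (Theorem~\ref{thm:fixed}). The lower bound holds for every $M$.
\item For every source and every code, a single predictor does as well once the memory budget, plus a logarithmic overhead, is added to the uplink budget (Theorem~\ref{thm:single}). A server with $o(Md)$ bits therefore gains nothing from mode switching, to first order in high dimension, over the best single predictor.
\item That predictor may have to be nonlinear. We construct it and prove matching lower bounds for two sources. For $N$ equally likely Gaussian modes the match is asymptotically exact at all rates and memory sizes (Theorem~\ref{thm:gauss}). For uniform coordinatewise gains it is within a constant factor when the memory does not exceed the rate (Theorem~\ref{thm:gain}).
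\end{enumerate}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model}--\ref{sec:analysis} give the model, the codes, and their analysis. Section~\ref{sec:num} evaluates the Gaussian tradeoff, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}
\subsection{Predictive Coding of Model Updates}
DIANA~\cite{diana} and EF21~\cite{ef21} code each gradient against a reference that obeys the same linear recursion at all workers, so their servers can store just the average reference. Codes that adapt the predictor to the worker keep a copy of each worker's state~\cite{yue,edin}; see~\cite{edin26} for a recent account. Lower bounds are known for memoryless compressors~\cite{safaryan}, quantized gradient descent~\cite{lin}, and Gaussian model aggregation~\cite{zhang}. They do not restrict the memory of the server.

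\subsection{Source Coding with Stored Descriptions}
Information-theoretic caching studies how a stored description of a source trades off against a later message~\cite{wang,timo}. There, as in Wyner--Ziv coding~\cite{wz}, the decoder reproduces every sample. Our decoder reproduces only a sum, and this adds a free term to the reconstruction. Our converse combines the auxiliary variable of~\cite{wz} with a Doob martingale decomposition of the sum.

\subsection{Estimating a Sum from Compressed Data}
The closest lower bounds concern two-party estimation. The one-way Gap-Hamming problem needs a linear number of bits~\cite{woodruff}, and Hadar, Liu, Polyanskiy, and Shayevitz obtained sharp constants for estimating small binary and Gaussian correlations~\cite{hlps}. For general dependent pairs, the literature on multiterminal estimation gives achievable variances and multi-letter characterizations~\cite{zb,ab,ha}. The achievability part of Theorem~\ref{thm:fixed} follows that literature in sending a quantized sequence together with an empirical average. We know of no earlier matching single-letter converse for general pairs.

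\section{System Model}\label{sec:model}
\subsection{Federated Learning Model}
We examine one round and regard the broadcast weights as fixed. Worker $m$ holds $\Xi_m=(X_m,A_m,G_m)$. The \emph{history} $X_m$ exists before the round. The \emph{label} $A_m$ and the \emph{innovation} $G_m$ arise during the round, and the server learns $A_m$ at no charge. The triples are i.i.d.\ copies of $(X,A,G)$, whose three components are independent and take values in standard Borel spaces. The update is a square-integrable function $\Delta_m=t(\Xi_m)\in\R^d$, and the server wants
\[
Z=\sum_{m=1}^M\Delta_m .
\]
With a constant label, this model covers every joint law of history and square-integrable update. A mode index that is selected from the data is then simply part of the uploaded message.

\subsection{Compression Model}
All parties share an independent seed $\Omega$. A \emph{scheme} has three steps.
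\begin{enumerate}
\item Before the round, the server stores a discrete variable $W=w(X_1,\dots,X_M,\Omega)$.
\item Worker $m$ uploads a discrete message $Y_m=y_m(\Xi_m,W,\Omega)$.
\item The server computes an estimate $\widehat Z$ from $W$, $\Omega$, the labels, and the messages.
\end{enumerate}
The scheme has \emph{rate} $r$, \emph{memory} $s$, and \emph{distortion} $D$ if
\begin{equation}\label{eq:budget}
\sum_m H(Y_m\mid W,A_m,\Omega)\le Mdr,\qquad H(W\mid\Omega)\le Mds,\qquad \E\|\widehat Z-Z\|^2\le MdD .
\end{equation}
Logarithms and entropies are to base two. Since entropy is at most the expected length of a prefix code, our lower bounds also hold for bit counts. Private randomness can be moved into $\Omega$ without violating~\eqref{eq:budget}.

The convergence proof in~\cite{yue} bounds the aggregation error by $Mqp\,\E\|\Delta\|^2$. A lower bound on $D$ thus limits how small $qp$ can be in that bound. We do not claim a lower bound on the number of training rounds.

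The model lets the workers read $W$, and it does not charge for forming $W$ from the histories. Both conventions strengthen the lower bounds. Our upper bounds use the second convention. It amounts to a one-time upload when the histories stay fixed over many rounds.

\section{Proposed Summed-Predictor Scheme}\label{sec:scheme}
\subsection{Design of the Server State}
A \emph{worker code} consists of a discrete description $V=v(X,\Omega)$, a discrete message $Y=y(X,A,G,\Omega)$, and a reconstruction
\[
\mu(X,\Omega)+\psi(V,A,Y,\Omega)
\]
with square-integrable terms. The predictor $\mu$ may use the whole history, but nothing from the current round. The server can therefore add up the predictions in advance and discard the individual ones.

\begin{Lemma}\label{lem:sum}
Suppose that a worker code has $\E\|\Delta-\mu-\psi\|^2\le dD_0$. For every $M\ge2$ there is a scheme with rate $H(Y\mid A,\Omega)/d$, memory $H(V\mid\Omega)/d+O(M^{-1}\log M)$, and distortion $D_0+1/(4M)$. The implied constant depends only on an upper bound for $\E\|\Delta-\psi\|^2/d$.
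\end{Lemma}
\begin{proof}See Appendix~\ref{app:sum}.\end{proof}

\subsection{Merging Several Modes into One Predictor}\label{sec:merge}
Let the history be a list $X=(X^{(1)},\dots,X^{(N)})\in\R^{Nd}$ of $N\ge2$ candidate predictions, and let $\Delta=X^{(A)}+G$ with $A$ uniform on $\{1,\dots,N\}$. Let $\Pi$ be the orthogonal projection of $\R^{Nd}$ that subtracts the mean of the $N$ blocks from each block. Its range has dimension $n=(N-1)d$.

We use spherical covers~\cite{wyner}. For fixed $\theta\in(0,1)$, there are $\theta^{-k/2}2^{o(k)}$ unit vectors in $\R^k$ such that every $z$ has one, $c$, with $\langle z,c\rangle^2\ge(1-\theta)\|z\|^2$. For the integer $j$ nearest to $\langle z,c\rangle$,
\begin{equation}\label{eq:cover}
\|z-jc\|^2\le\theta\|z\|^2+\tfrac14 .
\end{equation}
Choose $r_0\in[0,r]$ and an integer $J$. The code has three stages, and a stage whose budget is zero is skipped.
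\begin{enumerate}
\item Approximate $\Pi X$, within the range of $\Pi$, by~\eqref{eq:cover} with $\theta=4^{-s/(N-1)}$. The server stores the approximation $B$. Put $e=\Pi X-B$ and $C=0$.
\item Repeat the following $J$ times with $\theta=4^{-Nr_0/J}$. Take a block $e^{(a)}$ of largest norm and its covering vector $c\in\R^d$. Let $\tilde c\in\R^{Nd}$ have $c$ in block $a$ and zeros elsewhere. Choose the integer $j$ minimizing $\|e-j\Pi\tilde c\|$, and replace $(e,C)$ by $(e-j\Pi\tilde c,\ C+j\tilde c)$. At the end, let $\mu$ be the mean of the blocks of $X-C$.
\item When the round begins, upload only the pairs $(c,j)$ that were assigned to block $A$. Also upload an approximation of $e^{(A)}+G$, using~\eqref{eq:cover} with $\theta=4^{-(r-r_0)}$.
\end{enumerate}
Stage~2 is a matching pursuit~\cite{mallat}. It maintains $e=\Pi(X-C)-B$, so
\begin{equation}\label{eq:split}
\Delta=\mu+B^{(A)}+C^{(A)}+\bigl(e^{(A)}+G\bigr).
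\end{equation}
Each pair $(c,j)$ shifts the common predictor $\mu$ and so affects all $N$ modes, but it is uploaded only with probability $1/N$.

\subsection{A Predictor for Continuous Gains}\label{sec:digits}
Some predictors rescale a reference instead of choosing from a finite list~\cite{yue,edin}. As a model, let each coordinate of the update be $ax$, with history $x\in[0,1)$ and gain $a\in(0,1]$. Write $x=\sum_{j\ge1}b_j2^{-j}$ in binary. For an integer $r\ge1$, set
\[
\mu(x)=\sum_{j\ge1}\frac jr\,b_j2^{-j},\qquad\text{so that}\qquad ax-\mu(x)=\sum_{j\ge1}\Bigl(a-\frac jr\Bigr)b_j2^{-j}.
\]
This is the digit rule in Keich's construction of a small Besicovitch set~\cite{keich}. With $k=\lceil ar\rceil$, the worker uploads $b_1,\dots,b_k$ and spends its other $r-k$ bits on a uniform quantizer for the terms with $j>k$.

\section{Analysis of the Memory--Rate Tradeoff}\label{sec:analysis}
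\subsection{Assumptions}
The model of Section~\ref{sec:model} is in force throughout. Each assumption below is used in one theorem only.

\begin{Assumption}[Fixed code]\label{as:fixed}
The label is constant. All workers use one given encoder $Y=y(X,G)$, and $X$ and $Y$ take finitely many values.
\end{Assumption}

\begin{Assumption}[Gaussian modes]\label{as:gauss}
We have $\Delta=X^{(A)}+G$, where $N\ge2$, $A$ is uniform on $\{1,\dots,N\}$, and $G\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$. The vector $\Pi X$ is standard Gaussian on the range of $\Pi$, and $\E\|X\|^2=O(d)$.
\end{Assumption}

This covers independent $\mathcal N(0,I_d)$ candidates. It also covers the pair formed by the zero prediction and a $\mathcal N(0,2I_d)$ moving average, which models modes~1 and~3 of~\cite{yue}. The label has $\log N=o(d)$ bits, so charging for it would not change Theorem~\ref{thm:gauss}.

\begin{Assumption}[Coordinatewise gains]\label{as:gain}
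We have $\Delta=A\circ X$, the elementwise product, where $A$ and $X$ are uniform on $[0,1]^d$.
\end{Assumption}

\subsection{General Sources}
All our lower bounds rest on the next lemma. It says that any server, however it mixes the histories, can be compared with one that uses a summed predictor.

\begin{Lemma}\label{lem:key}
Consider any scheme with rate $r$, memory $s$, and distortion $D$, for any $M$ and $d$. There are a random variable $V$ with $(A,G)$ independent of $(X,V)$, a discrete message $Y=y(V,X,A,G)$, and square-integrable functions $\phi,\psi$ such that
\begin{align}
\E\|\Delta-\phi(V,X)-\psi(V,A,Y)\|^2&\le dD,\label{eq:k1}\\
H(Y\mid V,A)&\le dr,\label{eq:k2}\\
I(X;V)+H(Y\mid V,A)&\le d(r+s).\label{eq:k3}
\end{align}
If all workers use one encoder that ignores $W$ and $\Omega$, then $Y$ is the output of that encoder.
\end{Lemma}
\begin{proof}See Appendix~\ref{app:key}.\end{proof}

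\begin{Theorem}\label{thm:fixed}
Under Assumption~\ref{as:fixed}, let $D_M(s)$ be the infimum of the distortion over schemes with $M$ workers and memory $s$. Define
\begin{equation}\label{eq:Dy}
D_y(s)=\frac1d\inf\Bigl\{\E\|\Delta-\phi(V,X)-\psi(V,Y)\|^2:\ I(X;V\mid Y)\le ds\Bigr\},
\end{equation}
where the infimum is over functions $\phi,\psi$ and finite-valued $V$ with $G$ independent of $(X,V)$. Then $D_M(s)\ge D_y(s)$ for every $M$, and $\lim_{M\to\infty}D_M(s)=D_y(s)$ for every $s>0$.
\end{Theorem}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

\begin{Remark}
Without $\phi$, formula~\eqref{eq:Dy} is the Wyner--Ziv function for reconstructing each worker separately. With the best $\phi$, the squared error becomes a conditional variance given $(V,X)$. Aggregation thus removes all bias that is determined by the history, and it brings no other saving.
\end{Remark}

\begin{Remark}
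Let $d=1$ and let $\Delta$ be the score of a regular parametric family of laws of $(X,Y)$ at a given parameter. The Fisher information in $(W,Y_1,\dots,Y_M)$ is the second moment of $\E[Z\mid W,Y_1,\dots,Y_M]$. Hence $\E\Delta^2-D_y(s)$ is the largest limiting Fisher information per sample at rate $s>0$. This solves the one-sided problem of~\cite{zb,ab,ha} in its local form, where the encoder may be tuned to the parameter.
\end{Remark}

We now let the workers change their code.

\begin{Theorem}\label{thm:single}
Consider any scheme with rate $r$, memory $s$, and distortion $D$, and put $b=d(r+s)$. There are a seed $\Omega'$, a single predictor $\mu(X,\Omega')$, and a randomized quantizer with the following properties. The quantizer sees only $A$, $\Omega'$, and the residual $E=\Delta-\mu$. Its output $\widehat E$ satisfies
\[
\E\|E-\widehat E\|^2\le dD,\qquad H(\widehat E\mid A,\Omega')\le b+\log(b+1)+4 .
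\]
\end{Theorem}
\begin{proof}See Appendix~\ref{app:single}.\end{proof}

\begin{Remark}
A single-predictor code runs in $O(d\log M)$ bits by Lemma~\ref{lem:sum}. Suppose that mode switching, or entropy coding conditioned on the history, saves $g$ bits per coordinate over every such code. By Theorem~\ref{thm:single}, the server must then store at least $M(gd-\log(b+1)-4)$ bits.
\end{Remark}

\subsection{Tight Tradeoffs}
\begin{Theorem}\label{thm:gauss}
Under Assumption~\ref{as:gauss}, let $v_0=4^{-s/(N-1)}$, $v_1=4^{-(Nr+s)/(N-1)}$, and
\begin{equation}\label{eq:Dstar}
D^*(r,s)=\begin{cases}
4^{-r}\bigl(\sigma^2+(1-\frac1N)v_0\bigr), & v_0\le N\sigma^2,\\[2pt]
4^{-r-s/N}\,(N\sigma^2)^{1/N}, & v_1\le N\sigma^2\le v_0,\\[2pt]
\sigma^2+(1-\frac1N)v_1, & N\sigma^2\le v_1 .
\end{cases}
\end{equation}
For all $M$ and $d$, every scheme with rate $r$ and memory $s$ has distortion at least $D^*(r,s)$. Conversely, fix $N,\sigma,r,s$ and $\epsilon>0$. For all large $d$ and $M$, the code of Section~\ref{sec:merge} gives a scheme with rate $r+\epsilon$, memory $s+\epsilon$, and distortion $D^*(r,s)+\epsilon$. For $s=0$, its total memory is $O(d\log M)$ bits.
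\end{Theorem}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

\begin{Remark}
With unlimited memory the distortion is $\sigma^24^{-r}$. The factors $4^{-r}$ and $\sigma^2$ play the roles of $q$ and $p$ in~\cite{yue}. With $o(Md)$ memory and $4^{-Nr/(N-1)}\le N\sigma^2\le1$, the second factor becomes $(N\sigma^2)^{1/N}$. Up to a factor $N^{1/N}<1.45$, a small server keeps the $N$th root of the prediction gain.
\end{Remark}

\begin{Theorem}\label{thm:gain}
Under Assumption~\ref{as:gain}, for all $M$ and $d$, every scheme satisfies
\[
D\ge\frac{4^{-(r+s)}}{200^2\,(1+r+s)^2}.
\]
For integers $r\ge1$, $s\ge0$, and $M\ge2$, there is a scheme with rate $r$, memory $s+O(M^{-1}\log M)$, and distortion $\frac94\,4^{-(r+s)}/r^2+1/(4M)$.
\end{Theorem}
\begin{proof}See Appendix~\ref{app:gain}.\end{proof}

\begin{Remark}
Residual coding with a coordinatewise affine predictor $c\circ X+c_0$ misses the factor $r^{-2}$. Its residual has $h(E\mid A)=\sum_i\E\log|A_i-c_i|\ge-d\log(2e)$, so the Shannon lower bound forces distortion of order at least $4^{-r}$.
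\end{Remark}

\begin{Remark}
The lower bound needs independent gains in the $d$ coordinates. With one common gain, the segments $\{(a,ax-\mu(x)):0\le a\le1\}$ form a Kakeya-type set in $\R^{d+1}$. If such a set had box dimension below $d+1$, then uploading the grid cell of the residual would improve the exponent in $4^{-r}$. Proving that exponent for a common gain is therefore at least as hard as the box-dimension Kakeya problem, and we do not prove it.
\end{Remark}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates~\eqref{eq:Dstar} for $\sigma^2=0.01$ and $r=2$. No training experiment is involved. For independent standard Gaussian candidates, coding without prediction has $101$ times the distortion of a server with unlimited memory. With four modes, the number used in~\cite{yue}, one stored vector brings this ratio down to $44.7$, and no scheme with $o(Md)$ memory does asymptotically better.

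\begin{table}[h]
\centering
\caption{Optimal Distortion Relative to a Server with Unlimited Memory}\label{tab}
\begin{tabular}{cccccc}
\toprule
Modes & $s=0$ & $s=2$ & $s=4$ & $s=8$ & $s=12$\\ \midrule
$N=2$ & 14.1 & 3.54 & 1.20 & 1.00 & 1.00\\
$N=3$ & 31.1 & 12.3 & 4.89 & 1.26 & 1.02\\
$N=4$ & 44.7 & 22.4 & 11.2 & 2.86 & 1.29\\ \bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
For one round with i.i.d.\ workers under squared error, a server with little memory can exploit one predictor per worker, of any form. Any first-order saving beyond that requires memory proportional to $Md$. We found the exact asymptotic tradeoff for fixed finite codes and for Gaussian modes, and its order for coordinatewise gains when $s\le r$. When histories change over time, the stored sum must also be refreshed. Our upper bounds do not count that cost, and the exact tradeoff over many such rounds remains open.

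\appendices

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}
Give each worker an independent copy of the seed, and put $\phi(X,\Omega)=\E[\Delta-\psi\mid X,\Omega]$. The conditional mean minimizes squared error, so $\E\|\Delta-\phi-\psi\|^2\le dD_0$. The server stores $V_1,\dots,V_M$ and the vector $K\in\mathbb Z^d$ nearest to $\sum_m\phi_m$. It outputs $\widehat Z=K+\sum_m\psi_m$.

Given all histories and seeds, the errors $\Delta_m-\phi_m-\psi_m$ are independent and centered, while the rounding error is fixed and has squared norm at most $d/4$. Hence $\E\|\widehat Z-Z\|^2\le MdD_0+d/4$.

Adding a uniform vector on a unit cube to $K$ and comparing with a Gaussian gives
\[
H(K)\le\frac d2\log\Bigl(2\pi e\Bigl(\frac{\E\|K\|^2}{d}+\frac1{12}\Bigr)\Bigr).
\]
Since $\E\|K\|^2\le2M^2\E\|\Delta-\psi\|^2+d/2$, this is $O(d\log M)$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
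Write $A^M$, $Y^M$, and $\Xi^M$ for the lists over all workers. Define
\[
V_m=(\Omega,W,\Xi_{<m},A_{>m},Y_{>m}),\qquad \mathcal F_m=\sigma(\Omega,W,A^M,Y^M,\Xi_{\le m}).
\]
Each $Y_j$ is a function of $(\Xi_j,W,\Omega)$. Therefore
\[
\mathcal F_{m-1}=\sigma(V_m,A_m,Y_m),\qquad \mathcal F_m=\sigma(V_m,X_m,A_m,G_m).
\]
The variables $X_m$, $V_m$, and $Z-\Delta_m$ are functions of $\Omega$, the histories, and $(A_j,G_j)_{j\ne m}$. It follows that
\begin{equation}\label{eq:indep}
(A_m,G_m)\ \text{ is independent of }\ (X_m,V_m,Z-\Delta_m).
\end{equation}

\emph{Distortion.} Put $\phi_m=-\E[Z-\Delta_m\mid V_m,X_m]$ and $\psi_m=\E[Z\mid V_m,A_m,Y_m]$. By~\eqref{eq:indep},
\[
\E[Z\mid\mathcal F_m]-\E[Z\mid\mathcal F_{m-1}]=\Delta_m-\phi_m(V_m,X_m)-\psi_m(V_m,A_m,Y_m).
\]
The estimate $\widehat Z$ is $\mathcal F_0$-measurable, and $Z$ is $\mathcal F_M$-measurable. Since martingale increments are orthogonal,
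\begin{equation}\label{eq:mart}
MdD\ge\E\bigl\|Z-\E[Z\mid\mathcal F_0]\bigr\|^2=\sum_m\E\|\Delta_m-\phi_m-\psi_m\|^2 .
\end{equation}

\emph{Information.} The variable $V_m$ contains $(W,\Omega)$, so $\sum_mH(Y_m\mid V_m,A_m)\le Mdr$. Moreover,
\begin{align}
Md(r+s)&\ge H(W,Y^M\mid\Omega,A^M)\ge I(\Xi^M;W,Y^M\mid\Omega,A^M)\notag\\
&=\sum_mI(\Xi_m;W,Y^M\mid\Omega,A^M,\Xi_{<m})\notag\\
&\overset{(a)}=\sum_mI(\Xi_m;V_m,Y_m\mid A_m)\notag\\
&\overset{(b)}=\sum_m\bigl[I(X_m;V_m)+H(Y_m\mid V_m,A_m)\bigr].\label{eq:info}
\end{align}
Step $(a)$ holds because $\Xi_m$ is independent of $(\Omega,\Xi_{<m},A_{>m})$. Step $(b)$ uses the chain rule, \eqref{eq:indep}, and the fact that $Y_m$ is a function of $(V_m,\Xi_m)$.

Finally, let $U$ be an independent uniform index in $\{1,\dots,M\}$. Set $V=(U,V_U)$, $(X,A,G)=\Xi_U$, $Y=Y_U$, $\phi=\phi_U$, and $\psi=\psi_U$. The triple $\Xi_U$ is independent of $U$, so the left sides of~\eqref{eq:k1}--\eqref{eq:k3} are the averages over $m$ of the terms bounded above.\hfill$\square$

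\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
\emph{Lower bound.} Apply Lemma~\ref{lem:key} with $dr=H(Y)$. Since $V-X-Y$ is a Markov chain, \eqref{eq:k3} gives
\[
I(X;V\mid Y)=I(X;V)-I(Y;V)\le ds .
\]
It remains to make $V$ finite-valued. Attach to each value $v$ the finite-dimensional vector consisting of the law of $X$ given $V=v$, the entropy $H(X\mid Y,V=v)$, and the conditional mean squared error in~\eqref{eq:k1}. The mean of an integrable random vector lies in the convex hull of any set that contains the vector almost surely. It is thus a finite convex combination of such vectors. Using its weights as the law of $V$ preserves the law of $X$, the value of $I(X;V\mid Y)$, and the error. Hence $D\ge D_y(s)$.

\emph{Upper bound.} Time sharing can be included in $V$, so $D_y$ is convex and hence continuous on $(0,\infty)$. It therefore suffices to approach the error of any finite-valued $V$ and any $\psi$ with $I(X;V\mid Y)<b<ds$. The best $\phi$ and the resulting conditional error are
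\[
\phi(v,x)=\E[\Delta-\psi(v,Y)\mid X=x],\qquad c(v,x)=\E\bigl[\|\Delta-\phi(v,x)-\psi(v,Y)\|^2\mid X=x\bigr].
\]

We use the following property of Wyner--Ziv codes~\cite{wz},~\cite[Sec.~11.3]{egk}. For $b>I(X;V\mid Y)$, one can compute from the histories a sequence $V^M$ and an index of at most $Mb$ bits such that, as $M\to\infty$,
\begin{itemize}
\item the empirical law of the pairs $(V_m,X_m)$ tends in probability to the law of $(V,X)$;
\item $V^M$ is recovered from the index and $Y^M$, except with probability $\epsilon_M\to0$.
\end{itemize}
The server stores the index and this empirical law. The latter takes $O(\log M)$ bits and determines $\sum_m\phi(V_m,X_m)$, so the memory constraint holds for large $M$. When recovery succeeds, the server obtains
\[
\widetilde Z=\sum_m\bigl[\phi(V_m,X_m)+\psi(V_m,Y_m)\bigr].
\]
Given the histories, the summands of $Z-\widetilde Z$ are independent and centered. Thus
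\[
\frac1M\E\|Z-\widetilde Z\|^2=\frac1M\sum_m\E\,c(V_m,X_m)\longrightarrow\E\,c(V,X).
\]

To control failures, the server applies to its estimate the projection $P$ onto the ball of radius $L\sqrt M$ about $\E Z$. This map is nonexpansive, so
\[
\|Z-\widehat Z\|_{L^2}\le\|Z-PZ\|_{L^2}+\|Z-\widetilde Z\|_{L^2}+2L\sqrt{M\epsilon_M}.
\]
The variables $\|Z-\E Z\|^2/M$ converge in law by the central limit theorem and have the same mean as their limit. They are therefore uniformly integrable. Divide by $\sqrt M$, let $M\to\infty$, and then let $L\to\infty$. The first and third terms vanish.\hfill$\square$

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}
Take $V,Y,\phi,\psi$ from Lemma~\ref{lem:key}, so that $I(X;V)\le b$. The strong functional representation lemma~\cite{sfrl} states that such a pair $(X,V)$ can be realized as $V=g(X,\Omega')$, with $\Omega'$ independent of $X$ and
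\[
H(V\mid\Omega')\le I(X;V)+\log(I(X;V)+1)+4 .
\]
Take $(A,G)$ independent of $(X,\Omega')$. This preserves the joint law in Lemma~\ref{lem:key}. Put $\mu=\phi(g(X,\Omega'),X)$ and $\widehat E=\psi(V,A,Y)$. The distortion bound is~\eqref{eq:k1}, and~\eqref{eq:k3} gives
\[
H(\widehat E\mid A,\Omega')\le H(V\mid\Omega')+H(Y\mid V,A)\le b+\log(b+1)+4 .
\]
Let the quantizer draw its output from the conditional law of $\widehat E$ given $(E,A,\Omega')$. The law of $(E,\widehat E,A,\Omega')$ is unchanged, so both bounds still hold.\hfill$\square$

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
\emph{Lower bound.} For a $k$-dimensional vector $F$, let $\mathsf P(F\mid U)=2^{2h(F\mid U)/k}/(2\pi e)$. We use two standard facts~\cite[Ch.~2]{egk}.
\begin{itemize}
\item Every estimate $\widehat F$ computed from $U$ has $\E\|F-\widehat F\|^2\ge k\,\mathsf P(F\mid U)$.
\item Adding $\mathcal N(0,\nu I_k)$ noise independent of $(F,U)$ raises $\mathsf P(F\mid U)$ by at least $\nu$. This is the conditional entropy power inequality.
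\end{itemize}
Take $V,y,\phi,\psi$ from Lemma~\ref{lem:key}, and define $\lambda\ge0$ by $H(Y\mid V,A)=d(r-\lambda)$. Then $I(X;V)\le d(s+\lambda)$.

We run the encoder on all $N$ modes at once, with correlated innovations. Choose $\nu\ge0$ and $\kappa>0$ with $\kappa+(N-1)\nu=N\sigma^2$. Let $\mathbf G\in\R^{Nd}$ be a centered Gaussian vector, independent of $(X,V)$, with covariance $\nu\Pi+\kappa(I-\Pi)$. Each block $\mathbf G^{(a)}$ has law $\mathcal N(0,\sigma^2I_d)$. Define
\[
\mathbf Y^{(a)}=y(V,X,a,\mathbf G^{(a)}),\qquad
\mathbf e^{(a)}=X^{(a)}+\mathbf G^{(a)}-\phi(V,X)-\psi(V,a,\mathbf Y^{(a)}).
\]
Since $A$ is uniform and independent of $(V,X,G)$,
\[
\E\|\mathbf e\|^2\le NdD,\qquad H(\mathbf Y\mid V)\le\sum_aH(\mathbf Y^{(a)}\mid V)=Nd(r-\lambda).
\]
Put $F=\Pi(X+\mathbf G)$ and $F'=(I-\Pi)\mathbf G$, viewed as vectors of dimensions $n=(N-1)d$ and $d$. Define $\alpha,\beta\ge0$ by
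\[
d\alpha=I(F;\mathbf Y\mid V),\qquad d\beta=I(F';\mathbf Y\mid V,X,\Pi\mathbf G).
\]
The vector $F$ is a function of $(X,\Pi\mathbf G)$. The chain rule therefore gives $\alpha+\beta\le N(r-\lambda)$, and so
\begin{equation}\label{eq:ab}
\alpha+\lambda\le Nr-\beta .
\end{equation}

The term $\phi(V,X)$ is the same in every block, so $\Pi$ removes it. Thus $\Pi\mathbf e$ is the error of an estimate of $F$ from $(V,\mathbf Y)$. We also have $\mathsf P(\Pi X\mid V)\ge4^{-(s+\lambda)/(N-1)}$, because $I(\Pi X;V)\le d(s+\lambda)$. Hence
\[
\frac1n\E\|\Pi\mathbf e\|^2\ge4^{-\alpha/(N-1)}\,\mathsf P(F\mid V)
\ge4^{-\alpha/(N-1)}\bigl(\nu+4^{-\lambda/(N-1)}v_0\bigr)
\ge4^{-(\alpha+\lambda)/(N-1)}(\nu+v_0).
\]
Next, $(I-\Pi)\mathbf e$ is the error of an estimate of $F'$ from $(V,X,\mathbf Y)$. The vector $F'$ has law $\mathcal N(0,\kappa I_d)$ and is independent of $(V,X,\Pi\mathbf G)$. Hence $\E\|(I-\Pi)\mathbf e\|^2\ge d\kappa4^{-\beta}$. Adding the two errors and using~\eqref{eq:ab}, we obtain
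\begin{equation}\label{eq:two}
ND\ge(N-1)(\nu+v_0)\,4^{-(Nr-\beta)/(N-1)}+\kappa\,4^{-\beta}.
\end{equation}
The arithmetic--geometric mean inequality then yields
\begin{equation}\label{eq:amgm}
D\ge4^{-r}\kappa^{1/N}(\nu+v_0)^{1-1/N}.
\end{equation}

If $v_0\le N\sigma^2$, take $\nu=\sigma^2-v_0/N$ and $\kappa=\nu+v_0$ in~\eqref{eq:amgm}. This gives the first case of~\eqref{eq:Dstar}. Otherwise take $\nu=0$ and $\kappa=N\sigma^2$, so that~\eqref{eq:amgm} gives the second case. For the third, apply $4^x\ge1+x\ln4$ to~\eqref{eq:two}:
\[
ND\ge(N-1)v_14^{\beta/(N-1)}+N\sigma^24^{-\beta}\ge(N-1)v_1+N\sigma^2+(v_1-N\sigma^2)\,\beta\ln4 .
\]
The last term is nonnegative in that case.

\emph{Upper bound.} Stage~1 leaves $\E\|e\|^2\le nv_0+1/4$. In a step of stage~2, the vector $e$ lies in the range of $\Pi$, so
\[
\langle e,\Pi\tilde c\rangle^2=\langle e^{(a)},c\rangle^2\ge\frac{1-\theta}{N}\|e\|^2,\qquad \|\Pi\tilde c\|^2=1-\frac1N .
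\]
The step therefore replaces $\|e\|^2$ by at most $(1-\frac{1-\theta}{N-1})\|e\|^2+\frac14$. With $\theta=4^{-Nr_0/J}$, the $J$th power of this factor tends to $4^{-Nr_0/(N-1)}$ as $J\to\infty$. Put $u=v_04^{-Nr_0/(N-1)}$. For a large fixed $J$ and all large $d$, stage~2 ends with $\E\|e\|^2\le n(u+\epsilon/2)$.

By independence, $\E\|e^{(A)}+G\|^2=\E\|e\|^2/N+d\sigma^2$. By~\eqref{eq:split} and stage~3, the error per coordinate is at most
\begin{equation}\label{eq:ach}
4^{-(r-r_0)}\Bigl(\sigma^2+\Bigl(1-\frac1N\Bigr)u\Bigr)+\frac\epsilon2+\frac1{4d}.
\end{equation}
As $r_0$ runs from $0$ to $r$, the value $u$ runs from $v_0$ to $v_1$, and $4^{r_0}=(v_0/u)^{1-1/N}$. The choices $u=v_0$, $u=N\sigma^2$, and $u=v_1$ turn the first term of~\eqref{eq:ach} into the three cases of~\eqref{eq:Dstar}.

We now count bits. Each of the at most $J+2$ integer coefficients has second moment $O(d)$, so it costs $O(\log d)$ bits on average. Stage~1 stores $ds+o(d)$ bits. Each pair from stage~2 costs $dNr_0/J+o(d)$ bits and is uploaded with probability $1/N$, because $A$ is independent of $X$. These pairs cost $dr_0+o(d)$ bits on average. The last approximation costs $d(r-r_0)+o(d)$ bits.

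Finally, apply Lemma~\ref{lem:sum} with $V=B$, and with $\psi$ equal to $B^{(A)}+C^{(A)}$ plus the last approximation. Its constant is uniform in $d$, since $\E\|\Delta-\psi\|^2=O(d)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:gain}}\label{app:gain}
\emph{Lower bound.} We use an entropy version of C\'ordoba's pairwise intersection argument~\cite{cordoba}. Take $V,Y,\phi,\psi$ from Lemma~\ref{lem:key} and any $\delta>0$ with $\delta^2\ge D$. Let $\xi\sim\mathcal N(0,\delta^2I_d)$ be independent of everything else, with density $\gamma$. Put $F=A\circ X-\phi(V,X)+\xi$. Since $\E\|F-\psi\|^2\le2d\delta^2$,
\begin{equation}\label{eq:hup}
h(F\mid V,A)\le H(Y\mid V,A)+d\log\bigl(\sqrt{4\pi e}\,\delta\bigr).
\end{equation}

Because $I(X;V)$ is finite, $X$ has a conditional density $p_V$ given $V$. The conditional density of $F$ is
\[
p(f\mid V,A)=\int\gamma\bigl(f-A\circ x'+\phi(V,x')\bigr)\,p_V(x')\,dx' .
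\]
For real $z$ and $c$, the one-dimensional factor $\gamma_1$ of $\gamma$ satisfies
\[
\int_0^1\gamma_1(az+c)\,da\le\min\Bigl\{\frac1\delta,\frac1{|z|}\Bigr\}\le\frac2{\delta+|z|}.
\]
Let $k(z)=\prod_i2/(\delta+|z_i|)$ on $[-1,1]^d$, and $k(z)=0$ elsewhere. The coordinates of $A$ and $\xi$ are independent, so $\E[p(F\mid V,A)\mid V,X]\le(k*p_V)(X)$. Jensen's inequality, followed by Gibbs' inequality for the density $k*p_V/\int k$, gives
\begin{align}
-h(F\mid V,A)&\le\E\log(k*p_V)(X)\le-h(X\mid V)+\log\int k\notag\\
&=I(X;V)+d\log\bigl(4\ln(1+1/\delta)\bigr).\label{eq:hlow}
\end{align}
Here we used $h(X)=0$. Add~\eqref{eq:hup} and~\eqref{eq:hlow}, and apply~\eqref{eq:k3}. With $b=r+s$ and $4\sqrt{4\pi e}<24$, we get
\begin{equation}\label{eq:delta}
24\,\delta\ln(1+1/\delta)\ge2^{-b}.
\end{equation}
For $\delta=2^{-b}/(200(1+b))$ we have $\ln(1+1/\delta)\le\ln201+b\ln2+\ln(1+b)\le6(1+b)$. The left side of~\eqref{eq:delta} is then at most $0.72\cdot2^{-b}$. This $\delta$ is therefore not admissible, which means that $D>\delta^2$.

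\emph{Upper bound.} First let $s=0$, and use the code of Section~\ref{sec:digits} in each coordinate. For $j>k=\lceil ar\rceil$ we have $0\le j/r-a\le(j-k+1)/r$. Since $\sum_{i\ge1}(i+1)2^{-i}=3$, the terms with $j>k$ have a sum in $[-3\cdot2^{-k}/r,\,0]$. A uniform quantizer with $r-k$ bits on this interval has error at most $\frac32\,2^{-r}/r$. The terms with $j\le k$ are determined by $a$ and the uploaded digits.

For $s\ge1$, the server stores the first $s$ binary digits of each coordinate. The remainder has the form $2^{-s}x$ with $x\in[0,1)$, and coding $x$ as above multiplies the error bound by $2^{-s}$. Lemma~\ref{lem:sum} completes the proof.\hfill$\square$

\end{document}
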